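# Variable Elimination at the Cutoff Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination pays a factor equal to the domain size for every variable in a message. We show that approximate inference needs only a factor $2^{r_v}$, where $r_v$ is the *cutoff rate* of the channel from the neighbors of variable $v$ to $v$. In every discrete graphical model, at any temperature, a message of total rate $r$ can be replaced by about $2^r$ sampled terms at a small *relative* error in the partition function. For Boolean variables we prove that no representation is substantially smaller. As a consequence, the partition function of bounded-degree Boolean models built from any fixed set of positive factors can be approximated in time $c^{\mathrm{treewidth}}\,\mathrm{poly}(n,1/\epsilon)$ with $c<2$. For counting independent sets we obtain base $1.324$ for treewidth and $4-2\sqrt2\approx1.172$ for pathwidth. Improving the last constant would give a faster satisfiability algorithm for branching programs.

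## 1 Introduction

Computing the partition function is the basic task behind prediction and learning in graphical models. Variable elimination solves it exactly, but on a Boolean model of treewidth $w$ its messages have $2^w$ entries. Polynomial-time approximation is possible in special regimes, such as weak or ferromagnetic interactions (Jerrum & Sinclair, 1993; Weitz, 2006), and is NP-hard in general (Sly, 2010).

Many algorithms therefore keep the elimination scheme and compress its messages. They use products of small tables (Dechter, 1997), particles (Ihler & McAllester, 2009; Lindsten et al., 2017), or sampled mixtures of product functions (Wrigley et al., 2017). Xue et al. (2016) proposed truncating messages in the Fourier domain, as a way to exploit structure other than conditional independence. They proved that products of contractive factors have concentrated spectra, and they reported strong experiments.

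Spectral concentration, however, does not control the relative error of inference. Consider the message $\prod_v(1+0.9y_v)$ on $\{-1,1\}^w$, and let the rest of the model contribute $\prod_v(1-0.9y_v)$. Their product has mean $0.19^w$. Each Fourier coefficient of the message contributes at least $0.81^w$ to this mean in absolute value, so deleting any single one ruins the answer. A message must be compressed before the rest of the model is processed, and the rest may favor exactly the entries that look negligible.

In this paper we determine how far messages can be compressed under this requirement. We view the conditional law of a variable given its neighbors as a noisy channel. The relevant quantity is the cutoff rate of this channel, which also marks the limit of efficient sequential decoding (Arıkan, 1988). Let $r$ be the largest sum of these rates over the scope of a message. Up to polynomial factors, we prove the following.

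- In every discrete model, messages with $2^r$ terms suffice, and they can be computed in time $4^r$ (Theorems 1 and 3).
- For Boolean variables, every representation needs $2^r$ bits in the worst case. This bound is unconditional (Theorem 2).
- For Boolean pairwise models the time drops to $2^{r(2-r/w)}$, which is below $2^w$ whenever $r<w$. On path decompositions it drops to $2^{r+o(w)}$ (Theorems 4 and 5).
- For the hard-core model at every fugacity, the last exponent is optimal unless satisfiability of branching programs has a faster algorithm (Theorem 6).

To our knowledge, no base below 2 in treewidth or pathwidth was known for these problems at arbitrary temperature. For *maximum* independent set, such a base for pathwidth would imply the same improvement for 3-SAT (Lampis, 2025). Recent progress on approximately counting independent sets is measured in the number $n$ of variables (Goldberg et al., 2021; Clinch et al., 2026; Liu & Yin, 2026). So are the announced $2^{O(n/\sqrt{\log n})}$ algorithms for exact counting on sparse formulas (see Ju et al., 2026). Those bounds do not improve on $2^w$ when $w$ is small compared with $n$.

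Our proofs draw on several earlier ideas. The closest algorithm is that of Wrigley et al. (2017), which also stores sampled mixtures. Our sampling rule and its analysis are different. Sampling a term according to its largest possible contribution is the sensitivity method of Langberg & Schulman (2010), and Lokshtanov et al. (2021) use sampling to shrink tables in parameterized counting. Theorem 5 adapts hashing-based estimation (Charikar & Siminelakis, 2017) and partitions by random balls (Andoni & Indyk, 2006). In that setting $2^r$ is a maximum diversity in the sense of Leinster & Meckes (2016).

## 2 Preliminaries

### 2.1 Inference in Graphical Models

Each variable $v$ has a finite domain $\Omega_v$, and $\Omega_B=\prod_{v\in B}\Omega_v$. A model is a product $f=\prod_a\psi_a$ of nonnegative factors given as tables. Its partition function is $Z=\sum_x f(x)$. We write $n$ for the input size and $\langle F,g\rangle=\sum_yF(y)g(y)$. Logarithms are in base 2.

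An algorithm *estimates* $Z$ if, given $\epsilon\in(0,1)$, it returns a value in $(1\pm\epsilon)Z$ with probability at least $3/4$. The notation $O^*$ hides polynomials in $n$ and $1/\epsilon$. Real arithmetic, square roots and uniform random draws have unit cost.

An elimination order is part of the input. To eliminate $v$, we multiply the factors and messages containing $v$ and sum over $x_v$. The result is a new message, whose variables form its *scope*. The *width* $w$ is the largest size of a scope, and its minimum over all orders is the treewidth.

In *sequential* elimination we keep a single message and always include it in the product. Its scope consists of the uneliminated neighbors of the eliminated variables. The minimum sequential width is the pathwidth.

### 2.2 The Cutoff Rate

The Bhattacharyya coefficient of two distributions is $\mathrm{BC}(P,\nu)=\sum_y\sqrt{P(y)\nu(y)}$. Give each variable a positive reference distribution $\nu_v$ and a *rate* $r_v\ge0$. Put $\nu_B=\prod_{v\in B}\nu_v$ and $r(B)=\sum_{v\in B}r_v$.

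**Definition 1.** A nonnegative function is *soft* if, whenever all its variables except one variable $v$ are fixed, it is a nonnegative multiple of a distribution $P$ with $\mathrm{BC}(P,\nu_v)\ge2^{-r_v/2}$.

We assume that we are given pairs $(\nu_v,r_v)$ for which $f$ is soft. This condition is local and excludes no model, since uniform $\nu_v$ and $r_v=\log|\Omega_v|$ always satisfy it. The infimum of the admissible $r_v$ is the Rényi radius of order $1/2$ of the conditional laws of $x_v$. This equals the cutoff rate of the channel they form (Csiszár, 1995).

The *rate of an elimination order* is $r=\max_B r(B)$, where $B$ ranges over its scopes.

Because $\mathrm{BC}$ is concave in $P$, soft functions are closed under nonnegative combinations. They are also closed under fixing variables, and hence under summing variables out. In particular, our results apply to models with evidence, and so they give marginals as ratios of partition functions.

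### 2.3 Boolean Variables

Let $\Omega_v=\{0,1\}$, and suppose that the conditional odds of $x_v=1$ always lie in $[\alpha_v,\beta_v]$, with $0\le\alpha_v\le\beta_v<\infty$ and $\beta_v>0$. The vectors $\sqrt P$ for these laws form an arc of the unit circle. Let $\theta_v$ be the cosine of its angle, and take $\sqrt{\nu_v}$ to be its midpoint. By the half-angle formula, we may take

$$
\theta_v=\frac{1+\sqrt{\alpha_v\beta_v}}{\sqrt{(1+\alpha_v)(1+\beta_v)}},\qquad
2^{r_v}=\frac{2}{1+\theta_v}=1+\rho_v,\qquad \rho_v=\frac{1-\theta_v}{1+\theta_v}. \tag{1}
$$

Thus $2^{r(B)}=\sum_{S\subseteq B}\prod_{v\in S}\rho_v$. This is the trace of the noise operator that multiplies the Fourier coefficient of $S$ by $\prod_{v\in S}\rho_v$. It can be read as a count of Fourier coefficients in which high degrees are discounted.

For $e\in\{0,1\}^B$ we write $\theta(e)=\prod_{v:e_v=1}\theta_v$. Bit strings are added modulo 2.

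## 3 Sparse Approximation of Messages

Every message is a *mixture* $m=\sum_j a_jF_j$, with $a_j>0$ and $F_j\ge0$. For example, $j$ may range over assignments to the eliminated variables, with $F_j$ the product of the absorbed factors. If $g$ is the rest of the model, summed over the variables outside the scope, then $Z=\langle m,g\rangle$. We ask: *how many terms must be kept to preserve this number when $g$ is unknown?*

**Definition 2.** A function $g\ge0$ is *compatible* with the mixture if every $F_jg$ is soft.

In the example, each $F_jg$ arises from $f$ by fixing and summing out variables. The rest of the model is therefore always compatible.

**Theorem 1 (Main).** *Let $m=\sum_ja_jF_j$ be a mixture on $\Omega_B$, and let $0<\delta<1/4$. From $m$ alone one can sample a nonnegative combination $\tilde m$ of at most*
$$N=\lceil4\cdot2^{r(B)}/\delta^4\rceil$$
*of the functions $F_j$ such that, for every compatible $g$,*
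$$\Pr\big[\langle\tilde m,g\rangle\in(1\pm2\delta)\langle m,g\rangle\big]\ge1-4\delta .$$

The following converse applies to sparse Fourier expansions, tensor formats and every other encoding. Its proof is in the supplementary materials.

**Theorem 2.** *Fix any intervals $[\alpha_v,\beta_v]$, $v\in B$, with rates given by (1) and $r(B)\ge3$. Suppose a randomized encoder maps each mixture $m$ to $L$ bits. Suppose that, for each compatible $g$, a decoder given $g$ and these bits finds $\langle m,g\rangle$ within a factor 2 with probability at least $2/3$. Then $L=\Omega(2^{r(B)})$.*

The proof of Theorem 1 uses the fact that rates add, even for strongly dependent variables.

**Lemma 1.** *Every soft distribution $\pi$ on $\Omega_B$ satisfies $\mathrm{BC}(\pi,\nu_B)\ge2^{-r(B)/2}$.*

*Proof.* Order $B$ and write
$$\mathrm{BC}(\pi,\nu_B)=\sum_y\prod_{v}\sqrt{\pi(y_v\mid y_{<v})\,\nu_v(y_v)}.$$
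By the closure properties, each conditional law is soft. Sum from the last variable to the first. The sum over $y_v$ contributes at least $2^{-r_v/2}$. ∎

**The sampler.** Split $B$ into two sets $U$ and $W$. Any split works, and we use this freedom in Section 4. Let $\kappa_j(y)=a_jF_j(y)/m(y)$ be the share of term $j$ at the point $y$, with $\kappa_j(y)=0$ if $m(y)=0$.

1. Draw $M=\lceil4\cdot2^{r(W)}/\delta^2\rceil$ independent points $y^1,\dots,y^M$ from $\nu_W$. Let $\hat\nu$ be the product of their empirical distribution with $\nu_U$. Put $q_j=\mathbb E_{\hat\nu}[\kappa_j]$.
2. Repeat $N$ times: draw $y\sim\hat\nu$, draw $j$ with probability $\kappa_j(y)$, and add $a_jF_j/(Nq_j)$ to $\tilde m$. If $m(y)=0$, add nothing.

A term is thus selected according to its average *share* of the message. A tiny term is likely to survive if it dominates the message on a sufficiently large region.

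*Proof of Theorem 1.* Let $Z=\langle m,g\rangle$. If $Z=0$, then $\langle\tilde m,g\rangle=0$ as well. Otherwise define
$$p_j=\frac{a_j\langle F_j,g\rangle}{Z},\qquad \pi_j=\frac{F_jg}{\langle F_j,g\rangle},\qquad \pi=\frac{mg}{Z}.$$
Terms with $p_j=0$ contribute nothing, and we ignore them. Each $\pi_j$ is a soft distribution, and $p_j\pi_j=\kappa_j\pi$. By Cauchy–Schwarz,

$$
p_j\Big(\mathbb E_{\hat\nu}\sqrt{\pi_j/\nu_B}\Big)^2
=\Big(\mathbb E_{\hat\nu}\sqrt{\kappa_j\,\pi/\nu_B}\Big)^2
\le q_j\;\mathbb E_{\hat\nu}[\pi/\nu_B]. \tag{2}
$$

Over the randomness of step 1, the last factor has mean 1. It is therefore at most $1/\delta$, except with probability $\delta$.

Next we bound the left side from below. Let $\pi_j^W$ be the marginal of $\pi_j$ on $W$, and let $X_j=\sqrt{\pi_j^W/\nu_W}$. Lemma 1, applied to the conditional laws on $U$, gives
$$\mathbb E_{\hat\nu}\sqrt{\pi_j/\nu_B}\ \ge\ 2^{-r(U)/2}\cdot\frac1M\sum_{i=1}^M X_j(y^i).$$
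Under $\nu_W$, the variable $X_j$ has second moment 1. Its mean is at least $2^{-r(W)/2}$, again by Lemma 1.

Call $j$ *bad* if the empirical mean of $X_j$ is below $\frac12 2^{-r(W)/2}$, and *good* otherwise. By Chebyshev's inequality, each $j$ is bad with probability at most $4\cdot2^{r(W)}/M\le\delta^2$. Hence $p_{\rm bad}=\sum_{j\text{ bad}}p_j$ has mean at most $\delta^2$, and $p_{\rm bad}\le\delta$ except with probability $\delta$.

Condition on an outcome of step 1 for which both bounds hold. By (2), every good $j$ satisfies
$$p_j/q_j\le4\cdot2^{r(B)}/\delta .$$
Each draw in step 2 selects $j$ with probability $q_j$, and then adds $p_j/(Nq_j)$ to $\langle\tilde m,g\rangle/Z$. The total contribution of good terms has mean $1-p_{\rm bad}$ and variance at most
$$\frac1N\sum_{j\text{ good}}\frac{p_j^2}{q_j}\le\frac{4\cdot2^{r(B)}}{\delta N}\le\delta^3.$$
It is therefore within $\delta$ of its mean, except with probability $\delta$.

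Finally, the contribution of bad terms is nonnegative and has unconditional mean at most $\delta^2$. It exceeds $\delta$ with probability at most $\delta$. A union bound over the four exceptional events completes the proof. ∎

Sampling the *entries* of the message from $\nu_B$ would require a number of samples exponential in a Kullback–Leibler divergence (Chatterjee & Diaconis, 2018). In the worst case this leads to the Shannon capacity. Sampling *terms* achieves the smaller cutoff rate.

## 4 Variable Elimination at the Cutoff Rate

We now turn Theorem 1 into algorithms. The coefficient of a sampled term is

$$
\frac{a_j}{Nq_j}=\frac{1}{N\,\mathbb E_{\hat\nu}[F_j/m]}, \tag{3}
$$

where $0/0=0$. The sampler therefore never has to list the mixture. It only has to evaluate $m$, draw a term at a given point, and compute (3).

### 4.1 General Models

**Theorem 3.** *For any discrete graphical model and any elimination order of rate $r$, one can estimate $Z$ in time $O^*(4^r)$ and space $O^*(2^r)$.*

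*Proof.* Run variable elimination, and compress each new message using $U=\emptyset$ and $\delta=\epsilon/(20n)$. A stored term consists of a coefficient and an assignment to the variables summed out in its message. Its function is the product of the absorbed factors under that assignment.

When $v$ is eliminated, a term of the new message is a value of $x_v$ together with one stored term from each incoming message. Let $g$ be the product of all other current factors and messages, summed over the variables outside the new scope. Each $F_jg$ arises from $f$ by fixing variables, taking nonnegative combinations and summing out. So $g$ is compatible, and it is determined before the current compression.

Each compression therefore multiplies the partition function of the current model by a factor in $1\pm2\delta$, except with probability $4\delta$. There are at most $n$ compressions, so the final number is in $(1\pm\epsilon)Z$ with probability at least $4/5$.

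To evaluate $m(y)$, scan the incoming lists once for each value of $x_v$. To draw a term at $y$, first draw $x_v$ in proportion to its contribution. Then draw one term from each incoming message, independently, in proportion to its value at $(y,x_v)$. Both operations take time $O^*(2^r)$, and each is needed $O^*(2^r)$ times. Each of the $N$ coefficients (3) is computed from a sum over $M$ points. ∎

### 4.2 Boolean Pairwise Models

Consider models on $\{0,1\}$-valued variables of the form

$$
f(x)=\prod_v\lambda_v^{x_v}\prod_{uv}t_{uv}^{\,x_ux_v},\qquad\lambda_v>0,\quad t_{uv}\ge0,\quad 0^0=1. \tag{4}
$$

Up to a constant factor, these include all Ising models with arbitrary couplings and fields. They also include the hard-core model, in which $t_{uv}=0$ on every edge. We use the rates (1) with
$$\alpha_v=\lambda_v\prod_u\min(1,t_{uv}),\qquad\beta_v=\lambda_v\prod_u\max(1,t_{uv}).$$

We store messages in a product basis adapted to the model. For a variable $v$ in the scope of a message, let $h_{v,0}$ and $h_{v,1}$ be the products of $\min(1,t_{uv})$ and of $\max(1,t_{uv})$ over the edges at $v$ that the message has absorbed. Define
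$$\phi_\xi(y)=\prod_{v\in B}h_{v,\xi_v}^{\,y_v},\qquad\xi\in\{0,1\}^B.$$
If $h=(1-s)h_{v,0}+sh_{v,1}$ with $s\in[0,1]$, then for $y_v\in\{0,1\}$,

$$
h^{y_v}=(1-s)\,h_{v,0}^{\,y_v}+s\,h_{v,1}^{\,y_v}. \tag{5}
$$

Every term produced by an elimination step is a multiple of $\prod_vh_v^{y_v}$, with each $h_v$ in the new interval $[h_{v,0},h_{v,1}]$. By (5), messages remain nonnegative combinations of the $\phi_\xi$.

Now choose one basis function from each current message and multiply by the remaining factors. The odds of every variable $v$ still lie in $[\alpha_v,\beta_v]$, because each edge is accounted for once. Compatibility therefore holds throughout.

**Theorem 4.** *For a model (4) and an elimination order of width $w\ge1$ and rate $r$, one can estimate $Z$ in time $O^*(2^{r(2-r/w)})$.*

*Proof.* Apply Theorem 1 to the expansion of each new message in the $\phi_\xi$. The error analysis is that of Theorem 3. Let $U$ consist of the $\min(|B|,\lceil r\rceil)$ variables of largest rate in $B$. Then
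$$2^{|U|}\le2^{r+1},\qquad r(W)\le r(1-r/w).$$

Fix one of the $M$ sampled values of $y_W$ and a value of the eliminated variable. One pass through an incoming list substitutes these values and gives a table of coefficients indexed by $\xi_U$. The map from coefficients to values is a tensor product of nonnegative $2\times2$ matrices. Applying them one coordinate at a time, as in the fast Hadamard–Fourier transform, evaluates the incoming message at every $y_U$ in time $O^*(2^r)$. Doing so for every incoming message and every fixed choice gives $m$ on the whole support of $\hat\nu$.

Draw the $N$ points of step 2 in advance, and group them by $y_W$. Each intermediate entry of the transform is a nonnegative combination of two earlier entries. We can therefore draw a term of an incoming message by tracing the transform backwards, and then using prefix sums among the terms with the chosen $\xi_U$. This takes polynomial time per draw. After choosing the incoming terms as in Theorem 3, draw each new coordinate $\xi_v$ in proportion to the two summands of (5).

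It remains to compute (3). For each sampled $y_W$, apply the transposed transform to the table $y_U\mapsto\nu_U(y_U)/m(y_W,y_U)$, whose entries are set to zero where $m$ vanishes. One pass through the $N$ sampled terms then adds the contribution of this $y_W$ to each expectation in (3).

The total time is $O^*(M\,2^r)=O^*(2^{r(1-r/w)+r})$. ∎

### 4.3 Sequential Elimination

Sequential elimination never multiplies two messages. This allows a running time nearly linear in the message size.

**Theorem 5.** *For a model (4) and a sequential order of width $w$ and rate $r$, one can estimate $Z$ in expected time $O^*(2^{r+O(\sqrt w\log w)})$.*

The proof hashes similar terms together and resamples within each cell. The hash function comes from a square root of the noise operator of Section 2.3. Its construction is in the supplementary materials.

**Lemma 2.** *Let $|B|\le w$. There are computable numbers $C,K\ge1$ and a random map $H$ from $\{0,1\}^B$ to $C$ cells such that*
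$$\Pr[H(\xi)=H(\xi')]\le K\,\theta(\xi+\xi')\quad\text{for all }\xi,\xi',\qquad CK\le2^{r(B)+O(\sqrt w\log w)}.$$
*The map can be sampled in expected time $2^{O(\sqrt w)}$ and then evaluated in polynomial time.*

*Proof of Theorem 5.* We first describe how to compress an explicit list $m=\sum_\xi a_\xi\phi_\xi$. Let $g$ be the rest of the model, and put $G(\xi)=\langle\phi_\xi,g\rangle>0$.

The odds of $v$ under $g$ lie in a known interval $[c_0,c_1]$. Its endpoints are defined like $\alpha_v$ and $\beta_v$, using only the unabsorbed edges. Writing $h_i=h_{v,i}$, we have $h_0c_0=\alpha_v$ and $h_1c_1=\beta_v$.

The ratio $(1+h_1c)/(1+h_0c)$ is nondecreasing in $c$. Changing $\xi_v$ from 0 to 1 therefore multiplies $G$ by a number between
$$\ell_v=\frac{1+h_1c_0}{1+h_0c_0}\qquad\text{and}\qquad u_v=\frac{1+h_1c_1}{1+h_0c_1}.$$
By Cauchy–Schwarz,
$$\frac{\ell_v}{u_v}=\frac{(1+h_1c_0)(1+h_0c_1)}{(1+\alpha_v)(1+\beta_v)}\ge\theta_v^2 .$$
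Divide $\phi_\xi$ by $\prod_{v:\xi_v=1}\sqrt{\ell_vu_v}$, and multiply $a_\xi$ by the same number. After this rescaling, flipping $\xi_v$ changes $G$ by a factor in $[\theta_v,1/\theta_v]$. Hence

$$
\theta(\xi+\xi')\,G(\xi)\le G(\xi')\qquad\text{for all }\xi,\xi'. \tag{6}
$$

Hash the terms with $H$. In each nonempty cell, draw $k=\lceil K/\delta^3\rceil$ terms independently, in proportion to their rescaled coefficients. Give each drawn term a $1/k$ share of the total coefficient of its cell.

Let $Z'=\langle m,g\rangle$. For every $H$, the new value $\langle\tilde m,g\rangle$ has mean $Z'$. By Lemma 2 and (6), its variance is at most
$$\frac1k\sum_{\xi,\xi'}a_\xi a_{\xi'}\Pr[H(\xi)=H(\xi')]\,G(\xi)^2\le\frac Kk\sum_{\xi,\xi'}a_\xi a_{\xi'}G(\xi)G(\xi')\le\delta^3Z'^2 .$$
So the relative error is at most $\delta$, except with probability $\delta$. At most $Ck$ terms remain, and the work is polynomial per input or output term.

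To eliminate a variable $u$, first add its new neighbors to the scope, with $h_{v,0}=h_{v,1}=1$. Make one copy of the list for each value of $x_u$, substitute that value, and absorb $\lambda_u^{x_u}$. In each copy, absorb the remaining edges at $u$ one at a time. By (5), each edge at most doubles the list, and we compress after each one. Edges still waiting to be absorbed belong to $g$, so the analysis above applies. Finally, add the two lists and compress once more.

There are at most $2n^2$ compressions, and no list has more than $O^*(2^{r+O(\sqrt w\log w)})$ terms. Taking $\delta=\epsilon/(20n^2)$ completes the proof. ∎

## 5 Applications

### 5.1 Inference Below the Treewidth Bound

We compute the rates for three standard families.

**Hard-core model.** At fugacity $\lambda$ the odds lie in $[0,\lambda]$, so $r_v\le R_\lambda$, where
$$2^{R_\lambda}=\frac{2}{1+(1+\lambda)^{-1/2}}.$$
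No bound on the degree is needed. At $\lambda=1$, the partition function counts independent sets, and $2^{R_1}=4-2\sqrt2$.

**Ising model.** Take spins $s_v=\pm1$, factors $e^{J_{uv}s_us_v}$ with $\sum_u|J_{uv}|\le J$ for every $v$, and arbitrary fields. If $v$ has field $h$, then (1) gives
$$\theta_v\ge\frac{\cosh h}{\sqrt{\cosh^2h+\sinh^2J}}\ge\frac1{\cosh J}.$$
Hence $2^{r_v}\le1+\tanh^2(J/2)<2$. This covers the mixed-coupling grids studied by Xue et al. (2016).

**Potts model.** Take any number of states, factors $e^{J_{uv}\mathbf 1[x_u=x_v]}$ with $\sum_u|J_{uv}|\le J$, and uniform $\nu_v$. For each conditional law $P$, the values of $X=\sqrt{P/\nu_v}$ lie within a factor $e^{J/2}$ of each other. Kantorovich's inequality gives $(\mathbb EX)^2/\mathbb EX^2\ge\cosh^{-2}(J/4)$. We may therefore take $2^{r_v}=\cosh^2(J/4)$.

| Model | Exact elimination | Ours, treewidth | Ours, pathwidth |
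|---|---|---|---|
| Independent sets | 2 | 1.324 | $4-2\sqrt2+o(1)$ |
| Ising, $J=2$ | 2 | 1.846 | 1.581 |
| Potts, $q$ states | $q$ | $\cosh^4(J/4)$ | $\cosh^4(J/4)$ |

*Table 1. The base $c$ in the running time $O^*(c^w)$. The first two rows use Theorems 4 and 5. The last uses Theorem 3, and its bound does not depend on $q$.*

The improvement extends to factors of higher order, such as the softly weighted clauses of Markov logic networks.

**Corollary 1.** *Fix a finite set $\Gamma$ of strictly positive Boolean factors and an integer $\Delta$. There is $c<2$ with the following property. If a model consists of factors from $\Gamma$, at most $\Delta$ per variable, and arbitrary positive unary factors, then $Z$ can be estimated in time $O^*(c^w)$ from any elimination order of width $w$.*

### 5.2 Optimality of the Running Time

Theorem 2 limits algorithms that summarize one part of a model in a message. The next reduction applies to all algorithms.

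**Theorem 6.** *Fix a rational $\lambda>0$ and $0<\gamma<1$. Suppose the hard-core partition function at fugacity $\lambda$ can be approximated within a factor 2, with probability at least $3/4$, in time $2^{(1-\gamma)R_\lambda w}\,\mathrm{poly}(n)$, given a sequential order of width $w$. Then satisfiability of polynomial-size branching programs with $\ell$ inputs can be decided in randomized time $2^{(1-\gamma+o(1))\ell}$.*

Such programs simulate all polynomial-size Boolean formulas. Their satisfiability problem was proposed as a basis for hardness by Abboud et al. (2016), and to our knowledge no such algorithm is known for it. We use it in place of the Strong Exponential Time Hypothesis, which the announced subexponential algorithms for bounded-width CNF would refute. Corollary 1 and Theorem 6 are proved in the supplementary materials.

## 6 Conclusion

Messages in any discrete graphical model can be compressed, with a relative-error guarantee, to a size set by the cutoff rates of their variables. For Boolean variables this size is optimal up to polynomial factors. For Boolean pairwise models on path decompositions, the running time has the same exponent.

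Our time bounds for tree decompositions and for general factors exceed the message size, and we do not know whether $2^{r+o(w)}$ is achievable there. We have not optimized the polynomial factors or evaluated the algorithms experimentally.

## References

- Abboud, A., Hansen, T. D., Vassilevska Williams, V., and Williams, R. Simulating branching programs with edit distance and friends. *STOC*, 2016.
- Andoni, A. and Indyk, P. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.
- Arıkan, E. An upper bound on the cutoff rate of sequential decoding. *IEEE Trans. Inf. Theory*, 1988.
- Charikar, M. and Siminelakis, P. Hashing-based-estimators for kernel density in high dimensions. *FOCS*, 2017.
- Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- Clinch, K., Gaspers, S., Mackenzie, S., and Wang, Q. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393, 2026.
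- Csiszár, I. Generalized cutoff rates and Rényi's information measures. *IEEE Trans. Inf. Theory*, 1995.
- Dechter, R. Mini-buckets: A general scheme for generating approximations in automated reasoning. *IJCAI*, 1997.
- Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 1996.
- Goldberg, L. A., Lapinskas, J., and Richerby, D. Faster exponential-time algorithms for approximately counting independent sets. *Theor. Comput. Sci.*, 2021.
- Ihler, A. and McAllester, D. Particle belief propagation. *AISTATS*, 2009.
- Jerrum, M. and Sinclair, A. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.
- Ju, Z., Liu, J., and Yin, Y. Fine-grained complexity across the computational phase transition. arXiv:2611.02702, 2026.
- Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
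- Lampis, M. The primal pathwidth SETH. *SODA*, 2025.
- Langberg, M. and Schulman, L. Universal ε-approximators for integrals. *SODA*, 2010.
- Leinster, T. and Meckes, M. Maximizing diversity in biology and beyond. *Entropy*, 2016.
- Lindsten, F., et al. Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Stat.*, 2017.
- Liu, J. and Yin, Y. Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.
- Lokshtanov, D., Marx, D., and Saurabh, S. Known algorithms on graphs of bounded treewidth are probably optimal. *SODA*, 2011.
- Lokshtanov, D., Saurabh, S., and Zehavi, M. Efficient computation of representative weight functions with applications to parameterized counting. *SODA*, 2021.
- Sly, A. Computational transition at the uniqueness threshold. *FOCS*, 2010.
- Weitz, D. Counting independent sets up to the tree threshold. *STOC*, 2006.
- Wrigley, A., Lee, W. S., and Ye, N. Tensor belief propagation. *ICML*, 2017.
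- Xue, Y., Ermon, S., Le Bras, R., Gomes, C. P., and Selman, B. Variable elimination in the Fourier domain. *ICML*, 2016.
- Younes, L. Synchronous Boltzmann machines can be universal approximators. *Appl. Math. Lett.*, 1996.

## Supplementary Materials

### Proof of Lemma 2

First consider a block $D\subseteq B$ of $b$ variables. Let $T$ be the distribution on $\{0,1\}^D$ whose bits are independent, with bit $v$ equal to 1 with probability $(1-\sqrt{\rho_v})/2$.

Convolution with $T$ multiplies the Fourier coefficient of $S$ by $\prod_{v\in S}\sqrt{\rho_v}$. In the sum of two independent samples from $T$, bit $v$ is therefore 1 with probability $(1-\rho_v)/2=\theta_v/(1+\theta_v)$. Hence

$$
\sum_zT(\xi+z)\,T(\xi'+z)=2^{r(D)-b}\,\theta(\xi+\xi'). \tag{7}
$$

Strings with $T(e)\le2^{-b-1}$ have total mass at most $1/2$. The other strings fall into $b+1$ dyadic ranges of $T(e)$. So there is a $\tau$ for which $E=\{e:\tau<T(e)\le2\tau\}$ has mass at least $1/(2b+2)$. It follows that $|E|\tau\ge1/(4b+4)$.

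Draw $C_D=\lceil(b+1)2^b/|E|\rceil$ independent uniform centers $z_i$. The sets $z_i+E$ fail to cover the cube with probability at most $2^be^{-(b+1)}<1/2$. Repeat until they cover it, and map $\xi$ to the first $i$ with $\xi+z_i\in E$.

If $\xi$ and $\xi'$ collide, some center lies in $(\xi+E)\cap(\xi'+E)$. By (7), this set has at most $\tau^{-2}2^{r(D)-b}\theta(\xi+\xi')$ elements. Conditioning on coverage at most doubles any probability. The collision probability is thus at most $K_D\,\theta(\xi+\xi')$, where
$$K_D=2C_D\,\tau^{-2}\,2^{r(D)-2b}.$$
Taking $\xi=\xi'$ shows that $K_D\ge1$. Since $C_D\le(b+2)2^b/|E|$,
$$C_DK_D\le\frac{2(b+2)^2}{(|E|\tau)^2}\,2^{r(D)}\le32(b+2)^4\,2^{r(D)}.$$

Now split $B$ into at most $\lceil\sqrt w\rceil$ blocks of size at most $\lceil\sqrt w\rceil$. Tabulate an independent hash function for each block, and let $H$ be the tuple of their values. The bounds multiply over blocks, which proves the lemma. ∎

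### Proof of Theorem 2

Let $A$ be a uniformly random $|B|\times s$ matrix over $\mathbb F_2$. For $u\ne0$, the string $Au$ is uniform. Therefore

$$
\mathbb E\sum_{u\ne0}\theta(Au)\le2^s\prod_{v\in B}\frac{1+\theta_v}{2}=2^{s-r(B)}. \tag{8}
$$

Take $s=\lfloor r(B)\rfloor-3$, and fix $A$ for which the sum is at most $1/8$.

Let $P_{v,0}$ and $P_{v,1}$ be the laws with odds $\alpha_v$ and $\beta_v$. For $c\in\{0,1\}^B$ put $F_c(y)=\prod_v\sqrt{P_{v,c_v}(y_v)}$. In $F_cF_{c'}$, the odds of $v$ are $\alpha_v$, $\beta_v$ or $\sqrt{\alpha_v\beta_v}$, so this product is soft. Moreover, $\langle F_c,F_{c'}\rangle=\theta(c+c')$.

For $X\subseteq\mathbb F_2^s$, let $m_X=\sum_{u\in X}F_{Au}$. Then $\langle m_X,F_{Au}\rangle$ is at least 1 if $u\in X$, and at most $1/8$ otherwise. The encoding of $m_X$ therefore lets the decoder recover any chosen bit of an arbitrary $2^s$-bit string with probability $2/3$. This is the one-way index problem, which requires $\Omega(2^s)$ bits (Kremer et al., 1999). ∎

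### Proof of Corollary 1

Positive Boolean factors are marginals of pairwise models with hidden variables (Younes, 1996). We include the short argument.

Write $\ln\psi$ as a multilinear polynomial in $\{0,1\}$-valued variables. Suppose that it has degree $k\ge3$, and choose a monomial of degree $k$ with variable set $S$. A hidden variable with weight $\lambda$, coupled with weight $t$ to each variable of $S$, contributes the factor $1+\lambda t^{\sum_{v\in S}x_v}$. In the logarithm of this factor, the chosen monomial has coefficient
$$\sum_{i=0}^k(-1)^{k-i}\binom ki\ln(1+\lambda t^i).$$
This coefficient vanishes at $t=1$. As $t\to\infty$, it is $\ln t+O(1)$ if $\lambda=t^{1-k}$, and $(2-k)\ln t+O(1)$ if $\lambda=t^{2-k}$. By continuity, it takes every real value.

Dividing $\psi$ by a suitable factor of this kind removes the monomial and changes only monomials on proper subsets of $S$. After finitely many steps, the remainder is pairwise.

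Make this replacement for every factor from $\Gamma$, and eliminate the hidden variables first. Their messages have scopes inside original factor scopes. The width is therefore at most $w+1$, and no hidden variable occurs in any scope.

For an original variable, $\beta_v/\alpha_v$ is bounded in terms of $\Gamma$ and $\Delta$. By the Ising calculation in Section 5.1, $r_v\le R$ for some $R=R(\Gamma,\Delta)<1$. Theorem 4 gives the claim with $c=2^{R(2-R)}<2$. ∎

### Proof of Theorem 6

We pass an encoded assignment through the graph and test it repeatedly. Repeated testing follows Lokshtanov et al. (2011), and the circuit gadgets are conflict graphs in the manner of Feige et al. (1996). The additional ingredient is a code of rate close to $R_\lambda$, which protects the assignment between tests. Write $R=R_\lambda$, $Q=1+\lambda$ and $\theta=Q^{-1/2}$.

**Registers and steps.** Let $s=\lceil\log^2\ell\rceil$. Split the inputs into registers of $s$ bits, padding the last one. Add one more $s$-bit register, which holds the current node of the branching program. There are $p=\lceil\ell/s\rceil+1$ registers.

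A *pass* first sets the node register to the start node. It then has one step for each internal node, in topological order. If the register holds that node, the step moves it to the successor selected by the queried input bit. A final step tests for acceptance. A pass has $d=\mathrm{poly}(\ell)$ steps, and each uses at most two registers. We concatenate $sp+3$ passes.

**The code.** Let $\eta=1/(12d)$. Choose a random matrix over $\mathbb F_2$ with $s$ columns and $\lceil(s+\log(100/\eta))/R\rceil$ rows. Append the sum of its rows, so that every codeword has even weight. Call the result $A$. It has $b=(1+o(1))s/R$ rows. By (8), with probability at least $0.99$,

$$
\sum_{u\ne0}\theta^{|Au|}\le\eta. \tag{9}
$$

Assume that (9) holds.

**Gadgets.** For each step, build a circuit of fan-in two whose inputs are the old values of the registers used. The circuit computes:

- the new register values, and the codewords of the old and new values;
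- for each of these codewords $c$, an auxiliary $b$-bit string with exactly $|c|/2$ ones;
- in the final step of a pass, the acceptance bit.

Its size is polylogarithmic in $\ell$.

Represent each wire by a clique of two vertices, one for each value. Omit the value-0 vertex of an acceptance wire. Represent each gate by a clique with one vertex for each row of its truth table, and join each row to the wire values it contradicts. Let $k=\mathrm{polylog}(\ell)$ bound the number of cliques in a gadget.

Call an independent set of a gadget *full* if it meets every clique. Full sets correspond bijectively to circuit inputs, restricted to accepting inputs in a final step.

Give every gadget vertex the fugacity $\Lambda=Q^L-1$, with $L$ the least integer for which $\Lambda\ge5^kQ^{8b}/\eta$. We realize this fugacity exactly by replacing the vertex with $L$ nonadjacent twins of fugacity $\lambda$. Since $L$ is polylogarithmic, so is the size of each gadget.

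**Links.** Join each two consecutive uses of a register by a *link* of $3b$ mutually nonadjacent vertices of fugacity $\lambda$. Let $c$ denote the codeword of the new value in the earlier gadget, and $c'$ the codeword of the old value in the later gadget.

The link has $b$ *shared* vertices. The $i$th is adjacent to the value-0 vertices of the wires $c_i$ and $c'_i$. Each end also has $b$ *private* vertices. The $i$th is adjacent to the value-1 vertex of the $i$th auxiliary bit for that end.

Given the states of the gadgets, each link vertex with no occupied neighbor contributes a factor $Q$. If both gadgets are full, the link therefore has weight
$$Q^{|c\wedge c'|}\cdot Q^{b-|c|/2}\cdot Q^{b-|c'|/2}=Q^{2b}\,\theta^{|c+c'|}.$$
In every case its weight is at most $Q^{3b}$. Let $Z'$ be the partition function divided by $\Lambda$ for every clique and by $Q^{2b}$ for every link.

**Satisfiable programs.** Run every pass on an accepted input. Every gadget is full and every link has $c=c'$. Hence $Z'\ge1$.

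**Unsatisfiable programs.** Label each full gadget with its old and new register values. Give the label 0 to all values of a gadget that is not full.

A link at such a gadget has normalized weight at most $Q^b\le Q^{2b}\theta^{|c+c'|}$, where $c$ and $c'$ now encode the labels. A gadget meets at most four links. After charging $Q^{8b}$ to each gadget that is not full, we may bound the weight of every link by $\theta^{|c+c'|}$. The states of a gadget that are not full then have total normalized weight at most $5^kQ^{8b}/\Lambda\le\eta$.

A *fault* is a gadget that is not full, or a link whose two labels differ. Fix the set $\mathcal F$ of faults, and sum over states in the order of the steps:

- The initial labels have at most $2^{sp}$ values.
- A link without a fault determines the next label and has weight 1.
- A full gadget is determined by its old labels and has weight 1.
- Each fault contributes at most $\eta$, by (9) or by the bound above.

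The total weight for $\mathcal F$ is therefore at most $2^{sp}\eta^{|\mathcal F|}$.

Assign each link to the pass in which it ends. A pass then has at most $3d$ possible faults. At least one must occur, since a pass without faults exhibits an accepted input. Thus
$$Z'\le2^{sp}\big((1+\eta)^{3d}-1\big)^{sp+3}\le2^{sp}\,(e^{1/4}-1)^{sp+3}\le\tfrac18 .$$
An approximation within a factor 2 distinguishes this from $Z'\ge1$.

**Width.** Process the steps in order. At each step, eliminate the gadget, then its private vertices, and then the shared vertices of the links that end there. Every scope contains at most $b$ shared vertices per register, together with polylogarithmically many vertices in or adjacent to the current gadget. Hence
$$w\le pb+\mathrm{polylog}(\ell)=(1+o(1))\,\ell/R.$$
The graph has polynomial size, so the assumed algorithm runs in time $2^{(1-\gamma+o(1))\ell}$. The answer is correct with probability at least $0.99\cdot\frac34>\frac23$. ∎
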